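# The least dissipation needed for Quantum Reservoir Computing with local losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum reservoirs need dissipation to process time series. We ask how much, for $N$ qubits with continuous local losses at rate $\gamma$ and an input injected through the Hamiltonian every $\Delta t$. For independent uniform inputs and $S$ measurement shots, we prove that the short-term memory capacity at any delay is at most $N\gamma\Delta t\min\{S,4^N\}$, for every Hamiltonian and readout. The Ising reservoir of Sannia et al. attains this bound at small loss. For $N\ge3$, almost all parameters and exact readout of all Pauli strings, its capacity at zero delay tends to $1-\exp(-N4^N\gamma\Delta t)$ for weak inputs. For large $N$ and $S$, reservoirs with strong nonlocal pulses reach capacity $0.9$ with a loss within a factor $O(\sqrt N)$ of the lower bound. The factor is constant if $S\le\beta^N$ with $\beta<4$ fixed, or if $S\ge\sqrt N4^N$. Finally, a single reservoir with exact polynomial readout can be universal on $m$-letter inputs only if $\gamma\Delta t\ge2\ln m/(N4^N)$, and pulsed reservoirs attain this threshold as $N\to\infty$.

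## 1 Introduction

A finite physical system can go on absorbing new data only if it discards old data. In quantum reservoir computing (QRC), where a driven quantum system processes a time series and only the readout is trained, dissipation does the discarding [1–3]. The scheme of Fujii and Nakajima resets a qubit at every step [1]. Sannia, Martínez-Peña, Soriano, Giorgi and Zambrini replaced the reset by tunable local losses [4]. They found that this continuous dissipation (CD) model performs better on several benchmarks, provided that enough shots are available. They also proved that it forms a universal class. Their proof takes the step $\Delta t$ longer than a mixing time, numerically estimated as $N/\gamma$, and lengthens it further for each pair of inputs to be separated.

Later work removed the long step from the echo state property, which holds for every $\gamma\Delta t>0$ [5, 6]. Other studies have located favorable loss rates numerically [7], connected memory and input injection with thermodynamic quantities [8, 9], and given conditions under which the whole sequence of states determines the input [10]. The closest resource bound is that of Baumann et al. [11], who limit how long a depolarized reservoir can remember in terms of the entropy removed per step. To our knowledge, the least loss with which a reservoir can record its input has not been determined. One might expect that enough shots compensate for any weakness of the loss.

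We show that they do not. Shots can replace dissipation up to about $4^N$ shots. Beyond that, a loss per step of order $1/(N4^N)$ remains necessary, even when the state is known exactly. We then give examples that meet this limit, one of which is the CD model with weak inputs and a complete readout.

Several ideas are borrowed. Bounding information by volume contraction belongs to the theory of Furstenberg entropy and Lyapunov exponents [12, 13]; we give a direct proof of the form we need. The bound for finitely many shots combines Holevo's theorem [14] with an entropy balance in the spirit of Refs. [8, 11]. The examples use Jensen's formula for power series with bounded coefficients [15], difference sets [16], averaging by fast pulses [17], model spaces [18] and orthogonal delay lines [19]. The main new steps are an irreducibility theorem for the CD generator and a nonlinear reservoir that exchanges shots for dissipation at nearly the best rate.

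Section 2 defines the models and states the information bound. Sections 3, 4 and 5 treat universality, memory and finite measurement samples, and Sec. 6 concludes. The proofs are in the appendices.

## 2 Quantum reservoirs

We consider $N$ qubits that evolve according to

$$\dot\rho=-i[H,\rho]+\gamma\mathcal D[\rho],\qquad \mathcal D[\rho]=\sum_{i=1}^N\Big(\sigma_i^-\rho\sigma_i^+-\tfrac12\{\sigma_i^+\sigma_i^-,\rho\}\Big).\tag{1}$$

An input $s\in[0,1]$ controls $H$ for a time $\Delta t$. This defines a channel $\Phi_s$ and the update $\rho_k=\Phi_{s_k}\rho_{k-1}$. A step may consist of finitely many intervals with constant Hamiltonians, where the lengths and the Hamiltonians depend continuously on $s$. We call any such system a *lossy reservoir*. The CD model is the case of one interval with

$$H(s)=\sum_{i<j}J_{ij}\sigma_i^x\sigma_j^x+hZ+h(1+s)X,\qquad X=\sum_i\sigma_i^x,\quad Z=\sum_i\sigma_i^z .\tag{2}$$

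We use the notation

$$d=2^N,\qquad n=d^2-1,\qquad g=\gamma\Delta t>0,\qquad \Lambda=\tfrac12N4^Ng .$$

Every lossy reservoir has the echo state and fading memory properties. This follows from a result of Wolff, Malz and Trivedi ([5], Theorem 7 and Definition 9). It states that if the jump operators have no two nonzero orthogonal common invariant subspaces, then trace distances decay exponentially, with constants independent of the bounded Hamiltonian $H(t)$. Here every nonzero invariant subspace contains the state without excitations. Hence there are $c_0$ and $r<1$, depending only on $N$ and $g$, such that

$$\|\Phi_{s_k}\cdots\Phi_{s_1}x\|_1\le c_0r^k\|x\|_1\tag{3}$$

for all traceless Hermitian $x$. From now on, $\rho_k$ is the state determined by the infinite history $(\ldots,s_{k-1},s_k)$.

A *readout with $S$ shots* is the real outcome $y$ of any joint measurement on $\rho_k^{\otimes S}$. This includes the protocol of Ref. [4], where the experiment is rerun for each sample and measured at the end of a step. For $S=\infty$, $y$ may be any measurable function of $\rho_k$. Mutual information $I$ is measured in nats.

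**Theorem 1:** *Let a lossy reservoir be driven by independent, identically distributed inputs. For every delay $\tau\ge0$ and every readout with $S\le\infty$ shots,*

$$I(s_{k-\tau};y)\le I_S:=Ng\,\min\{\kappa S,\ 4^N/2\},$$

*where $\kappa=0.278\ldots$ solves $\kappa e^{\kappa}=1/e$.*

The first term bounds the entropy that the losses remove from $S$ copies in one step. The second term equals $\Lambda$. It arises because each step is invertible and multiplies volumes in state space by exactly $e^{-\Lambda}$. The proof is in Appendix A.

## 3 Universality

No single finite reservoir separates all real input histories, because a cube of dimension $n+1$ has no continuous injection into $\mathbb R^n$. For a finite alphabet this obstacle disappears.

We call a reservoir *universal on an alphabet* if polynomials in the entries of $\rho_0$ uniformly approximate every fading memory functional of the history. These functionals are the continuous functions in the product topology. By the Stone–Weierstrass theorem, universality is equivalent to injectivity of the map from histories to $\rho_0$. For $m\ge2$, let $\mathcal A_m=\{0,\frac1{m-1},\ldots,1\}$.

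**Theorem 2:**

*(a) If a lossy reservoir is universal on an alphabet of $m$ letters, then $\Lambda\ge\ln m$.*

*(b) Let $N\ge3$. For almost every $(J,h,\gamma,\Delta t)$ with*
$$\Lambda>\ln(m-1)+N\ln2+\tfrac12,$$
*the CD model is universal on $\varepsilon\mathcal A_m$ for all sufficiently small $\varepsilon>0$.*

*(c) Let $p<2^N$ be a prime power. If*
$$\Lambda>\frac{4^N-1}{p^2+p+1}\ln m,$$
*then some lossy reservoir with this $\Lambda$ is universal on an alphabet of $m$ letters.*

By the prime number theorem, the fraction in (c) can be made to tend to $1$ as $N\to\infty$. The threshold for universality is therefore

$$\gamma\Delta t=(2+o(1))\frac{\ln m}{N4^N}.$$

For weak binary inputs, the CD model needs only $\gamma\Delta t=O(4^{-N})$, with one fixed step and no spatial multiplexing. The proof is in Appendix D.

## 4 Memory tasks

In the short-term memory task, the values $u_k$ are independent and uniform on $[0,1]$, and the target is $u_{k-\tau}$. We inject $s_k=\varepsilon u_k$ with $0<\varepsilon\le1$. As in Ref. [4], the capacity $C$ is the squared correlation between the target and the readout.

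**Theorem 3:**

*(a) For every lossy reservoir, delay and readout with $S\le\infty$ shots,*
$$C\le2I_S\qquad\text{and}\qquad C\le1-\frac6{\pi e}\,e^{-2I_S}.$$

*(b) Let $N\ge3$, and read the CD model with the best linear combination of the exact expectation values of all Pauli strings. For almost every $(J,h,\gamma,\Delta t)$, the capacity at delay $\tau$ has a limit $C_\tau$ as $\varepsilon\to0$, and*
$$C_0=1-e^{-2\Lambda}=1-\exp(-N4^N\gamma\Delta t).$$

*(c) In the setting of (b), put $\gamma=g/\Delta t$. For almost every $(J,h,g)$ and every $\tau$,*
$$\liminf_{T\to\infty}\frac1T\int_T^{2T}C_\tau\,d(\Delta t)\ \ge\ 1-e^{-2\Lambda}-120\,\Lambda\sqrt{\tau/4^N}.$$

The value in (b) does not depend on the couplings or the field. Its ratio to the upper bound $2\Lambda$ tends to $1$ as $\Lambda\to0$. In this limit, no other Hamiltonian and no nonlinear readout improves on the CD model to leading order. Part (c) extends the conclusion to delays $\tau\ll4^N$, on average over long steps with the same loss per step. Part (a) is proved in Appendix A, and parts (b) and (c) in Appendix E.

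Let $g_*(N,S)$ be the infimum of the losses $g$ at which some lossy reservoir reaches $C\ge0.9$ at some delay with $S$ shots. For $N\ge3$, Theorem 3 gives

$$1.94\le N4^N g_*(N,\infty)\le2.31 .$$

The obstruction is already visible in the parameter grid of Ref. [4]. At $N=5$ and $\gamma=\Delta t=0.01$, no readout of $\rho_k$ exceeds $C=0.512$ at any delay.

## 5 Experimental feasibility

### 5.1 Measurement effects

Weak inputs give weak signals, so Theorem 3(b) says nothing about a prescribed number of shots. This case requires a different construction, which is given in Appendix F.

**Theorem 4:** *For all $N$ and $S$,*
$$g_*(N,S)\ge\frac{1.9}{N\min\{S,4^N\}}.$$
*Conversely, there is an absolute constant $c$ such that, for $N\ge c$ and finite $S\ge c$, some lossy reservoir with*
$$g\le\frac{c}{\min\big\{S\sqrt{N\ln(e+4^N/S)},\ N4^N\big\}}\tag{4}$$
*has $C\ge0.9$ at every delay $\tau\le1/(Ng)$. For each delay, the readout is the mean of $S$ independent measurements of one observable.*

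For $N,S\ge c$, it follows that

$$g_*(N,S)=\begin{cases}\Theta\big(1/(NS)\big),& S\le\beta^N\text{ with }\beta<4\text{ fixed},\\[2pt] \Theta\big(1/(N4^N)\big),& S\ge\sqrt N\,4^N.\end{cases}$$

Between these ranges the two bounds differ by a factor $O(\sqrt N)$.

### 5.2 Required resources

The lower bounds apply to every implementation of Eq. (1), whereas the examples are idealized. The results on the CD model use all Pauli strings, while the simulations of Ref. [4] use only 45 observables. They also give no estimate of the precision required. Theorems 2(c) and 4 use strong nonlocal pulses and nonlocal observables. The constant $c$ is large and has not been optimized.

## 6 Discussion and Conclusions

Continuous local loss limits how much information a reservoir can record in one step. With few shots the limit is set by entropy removal, and with many shots by volume contraction. For $N\ge3$, weak inputs and a complete exact readout, the generic CD model reaches the second limit at small loss.

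The scale $4^{-N}$ relies on coherences. Consider instead $N$ classical bits with the same decay and reversible gates. Volumes in their probability simplex contract by $\exp(-N2^Ng/2)$ per step, so the argument of Appendix A gives $C\le N2^Ng$. At equal size and with exact readout, they need a loss larger by a factor of order at least $2^N$.

Two gaps remain open. One is the factor $O(\sqrt N)$ in Theorem 4 near $S=4^N$. The other is the term $N\ln2$ in Theorem 2(b): we do not know whether the CD model itself attains the sharp universality threshold.

## Appendix A: Proof of the information bound

### A.1 Volume contraction

On one qubit, $\mathcal D$ has eigenvalues $0,-\frac12,-\frac12,-1$. Its trace on $N$ qubits is therefore $-N4^N/2$, while the commutator in Eq. (1) has trace zero. Both maps take values in the traceless operators. By Liouville's formula, the restriction of $\Phi_s$ to traceless Hermitian operators has determinant $e^{-\Lambda}$.

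Let $x_k\in\mathbb R^n$ be the coordinates of $\rho_k-\mathbb 1/d$ in a Hilbert–Schmidt orthonormal basis, and let $\mathbf s=(s_1,\ldots,s_T)$. Then $x_T=A_{\mathbf s}x_0+b_{\mathbf s}$, where $x_0$ is independent of $\mathbf s$ and has the same law as $x_T$. Moreover,

$$\det A_{\mathbf s}=e^{-\Lambda T},\qquad\|A_{\mathbf s}\|\le\sqrt d .$$

The norm bound holds because channels contract the trace norm and $\|\cdot\|_2\le\|\cdot\|_1\le\sqrt d\,\|\cdot\|_2$.

Let $\xi$ be an independent centered Gaussian vector with covariance $\delta^2\mathbb 1$, and let $\mathsf h$ denote differential entropy. Then

$$I(\mathbf s;x_T+\xi)=\mathsf h(x_0+\xi)+\Lambda T-\mathbb E_{\mathbf s}\,\mathsf h(x_0+A_{\mathbf s}^{-1}\xi).$$

The covariance of $A_{\mathbf s}^{-1}\xi$ is at least $\delta^2\mathbb 1/d$. Adding independent noise cannot lower entropy or raise mutual information, so

$$\begin{aligned}\mathsf h(x_0+A_{\mathbf s}^{-1}\xi)&\ge\mathsf h(x_0+\xi/\sqrt d)\\&=I(x_0;x_0+\xi/\sqrt d)+\mathsf h(\xi)-\tfrac n2\ln d\\&\ge\mathsf h(x_0+\xi)-\tfrac n2\ln d .\end{aligned}$$

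Mutual information is lower semicontinuous under weak convergence. Letting $\delta\to0$ gives

$$I(\mathbf s;x_T)\le\Lambda T+\tfrac n2\ln d .\tag{5}$$

Given $s_T$, the states $x_T$ and $x_{T-1}$ determine each other, and $s_T$ is independent of the past. The chain rule therefore gives

$$I(s_1,\ldots,s_T;x_T)=I(s_T;x_T)+I(s_1,\ldots,s_{T-1};x_{T-1}).$$

By stationarity, the left side of Eq. (5) equals $T\,I(s_1;x_1)$. Letting $T\to\infty$ yields $I(s_k;\rho_k)\le\Lambda$. Finally, $s_{k-\tau}\to\rho_{k-\tau}\to\rho_k\to y$ is a Markov chain, so $I(s_{k-\tau};y)\le\Lambda$.

### A.2 Entropy removal

Let $S<\infty$ and $\omega=\mathbb E\rho_k^{\otimes S}$. Conditioned on $s_{k-\tau}=s$, the copies are in the state $\Phi_s^{\otimes S}\omega$ at time $k-\tau$. The average of these states is $\omega$. The later steps, averaged over their inputs, form a channel independent of $s$. With $\mathsf H$ the von Neumann entropy, Holevo's bound gives

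$$I(s_{k-\tau};y)\le\mathsf H(\omega)-\mathbb E_s\mathsf H(\Phi_s^{\otimes S}\omega).\tag{6}$$

The channel $\Phi_s^{\otimes S}$ is generated by Eq. (1) on $SN$ qubits. A full-rank state keeps full rank under this evolution. If its instantaneous spectral decomposition is $\varrho=\sum_ap_a|a\rangle\langle a|$, then

$$-\frac{d\mathsf H}{dt}=\gamma\sum_{i=1}^{SN}\sum_{a,b}|\langle a|\sigma_i^-|b\rangle|^2\,p_b\ln\frac{p_a}{p_b}.$$

The tangent to the logarithm at $1/\kappa$ gives $\ln t\le\kappa(1+t)$. The inner sum is thus at most

$$\kappa\operatorname{Tr}[(\sigma_i^+\sigma_i^-+\sigma_i^-\sigma_i^+)\varrho]=\kappa .$$

One step lowers the entropy by at most $\kappa SNg$, and by continuity this holds for all initial states. Together with Eq. (6) and Sec. A.1, this proves Theorem 1. ∎

### A.3 From information to capacity

Let $z=\sqrt{12}\,(u_{k-\tau}-\frac12)$, which has mean zero and variance one. It satisfies

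$$\mathbb Ee^{tz}=\frac{\sinh\sqrt3t}{\sqrt3t}\le e^{t^2/2}.$$

The variational formula for relative entropy, applied to the law of $z$ given $y$, yields $I(z;y)\ge\frac12\mathbb E[\mathbb E(z|y)^2]\ge C/2$.

Also, $\mathsf h(z)=\frac12\ln12$, while the Gaussian entropy bound gives $\mathsf h(z|y)\le\frac12\ln[2\pi e(1-C)]$. Hence $1-C\ge\frac6{\pi e}e^{-2I(z;y)}$. This proves Theorem 3(a).

In particular, $C\ge0.9$ requires $2I_S\ge\ln\frac{60}{\pi e}>1.94$. Since $2\kappa<1$, this gives the lower bound in Theorem 4. ∎

## Appendix B: Weak inputs and pulse sequences

Suppose that two families of channels satisfy Eq. (3) and receive the same inputs. Their states obey

$$\rho_k-\rho_k'=\Phi_{s_k}(\rho_{k-1}-\rho'_{k-1})+(\Phi_{s_k}-\Phi'_{s_k})\rho'_{k-1}.$$

Iterating this identity gives

$$\|\rho_k-\rho_k'\|_1\le\frac{c_0}{1-r}\sup_s\|\Phi_s-\Phi_s'\|_{1\to1}.\tag{7}$$

**Lemma 1:** *Let $\Phi_s$ be twice continuously differentiable in $s$ and satisfy Eq. (3). Let $\rho_*$ be the fixed state of $\Phi_0$, let $A$ be the restriction of $\Phi_0$ to traceless operators, and let $b=\partial_s\Phi_s|_{s=0}\,\rho_*$. For inputs $s_k=\varepsilon u_k$, uniformly over sequences $u_k\in[0,1]$,*

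$$\rho_k=\rho_*+\varepsilon\sum_{j\ge0}u_{k-j}A^jb+O(\varepsilon^2).$$

*Proof:* Comparison with the constant family $\Phi_0$ in Eq. (7) gives $\rho_k-\rho_*=O(\varepsilon)$. Hence $\rho_k-\rho_*=A(\rho_{k-1}-\rho_*)+\varepsilon u_kb+O(\varepsilon^2)$. Iterate and use Eq. (3). ∎

We write $\mathrm{Ad}_W\,x=WxW^\dagger$.

**Lemma 2:** *Let $f(s,W)$ be continuous and, for each $s$, a probability density for the Haar measure of a closed subgroup of $U(d)$. Let $U$ be unitary and $G$ Hermitian. Then*

$$\Phi_s=\mathrm{Ad}_{e^{-isG}U}\,\exp\Big(g\int f(s,W)\,\mathrm{Ad}_W^{-1}\,\mathcal D\,\mathrm{Ad}_W\,dW\Big)$$

*is a limit, uniform in $s$, of lossy reservoirs with loss $g$.*

*Proof:* Approximate the integral by a finite convex combination with weights continuous in $s$. By the Trotter formula, the exponential is then uniformly approximated by a finite product of fixed unitaries and periods of pure loss, with total duration $\Delta t$. Realize each unitary, including $U$ and $e^{-isG}$, by a short strong pulse. Shorten the other periods proportionally. The error vanishes with the pulse duration. ∎

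These limits satisfy Eq. (3). By Eq. (7), their states are approximated by those of lossy reservoirs uniformly over all histories.

## Appendix C: Spectrum of the CD model

We show that a weak input generically excites all $n$ modes of the CD model. Throughout this appendix, $N\ge3$ and $H=H(0)$ is given by Eq. (2). We write $\mathcal L$ for the restriction of $-i[H,\cdot]+\gamma\mathcal D$ to traceless operators.

### C.1 The Hamiltonian

**Lemma 3:** *The polynomial $\det(E-H)$ has distinct roots over $\mathbb C(J,h)$, and its Galois group $\mathsf G$ is the full symmetric group.*

*Proof:* We use the standard fact that continuing the roots along a closed path of complex parameters, avoiding degeneracies, gives an element of $\mathsf G$.

*Step 1: expansion in $h$.* Label the $\sigma^x$ product basis by $a\in\{\pm1\}^N$, and let $a^i$ be $a$ with spin $i$ flipped. Define

$$e_a=\sum_{i<j}J_{ij}a_ia_j,\quad M_a=\sum_ia_i,\quad B_i(a)=\sum_{j\ne i}J_{ij}a_j,\quad F_a=\sum_i\frac{a_i}{B_i(a)^2}.$$

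Suppose that $e_a\ne e_b$ for all $b\ne\pm a$. Locally uniformly in $J$, the two eigenvalues near $e_a$ are then $E_a$ and $E_{-a}$, where

$$E_a=e_a+hM_a+\frac{h^2}2\sum_i\frac{a_i}{B_i(a)}-\frac{h^3}2F_a+O(h^4).\tag{8}$$

To see this, take the Schur complement of $E-H$ on the span of $|a\rangle$ and $|-a\rangle$. Since $Z$ flips one spin at a time, the off-diagonal entries are $O(h^N)$. The diagonal entry for $a$ is

$$E-e_a-hM_a-h^2\sum_i(E-e_{a^i}-hM_{a^i})^{-1}+O(h^4).$$

Its zero satisfies Eq. (8), because $e_a+hM_a-e_{a^i}-hM_{a^i}=2a_i(B_i(a)+h)$. By Rouché's theorem, the off-diagonal entries move the zeros by $O(h^{2N-1})$ if $M_a\ne0$. If $M_a=0$, then $N\ge4$ and they move them by $O(h^N)$.

The linear forms $B_1(a),\ldots,B_N(a)$ are pairwise nonproportional, so $F_a\not\equiv0$. Let $\Omega$ be the set of complex $J$ such that $e_a\ne e_b$ whenever $b\ne\pm a$, and $F_a\neq0$ whenever $M_a=0$. It is the complement of a hypersurface, so it is connected. Since $M_{-a}=-M_a$ and $F_{-a}=-F_a$, the roots (8) are distinct on compact subsets of $\Omega$ for small $h>0$. Continuation within these subsets preserves their labels.

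*Step 2: transpositions.* Fix $a$ and $i$, and take a generic point $J^*$ of the hyperplane $B_i(a)=0$. The form $e_b-e_c$ involves exactly the couplings between the sites where $b,c$ agree and the sites where they differ. Hence $\{\pm a\}$ and $\{\pm a^i\}$ are the only two pairs whose energies $e$ meet at $J^*$.

For any other $c$ with $M_c=0$, we have $F_c(J^*)\ne0$. Indeed, $N\ge4$ in that case, so the forms $B_j(c)$ with $j\ne i$ involve different nonempty sets of couplings not incident to $i$. The form $B_i(c)$ involves none of these couplings and is nonzero on the hyperplane. All $N$ forms thus remain pairwise nonproportional there.

Choose $J'$ supported on the couplings incident to $i$, with $B_i(a)=1$ at $J'$. Put $J=J^*+tJ'$ with $|t|\le t_0$, where $t_0$ is small and $J^*+t_0J'\in\Omega$. For small $h$, the $d-4$ other roots are distinct and single valued on this disc. For $t=h\zeta$, first-order degenerate perturbation theory gives the remaining four roots as $e_a(J^*)+h\vartheta+o(h)$, locally uniformly in $\zeta$. Here

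$$\vartheta=\bar M\pm\sqrt{(\zeta+1)^2+1}\quad\text{or}\quad\vartheta=-\bar M\pm\sqrt{(\zeta-1)^2+1},\qquad\bar M=\sum_{j\ne i}a_j .$$

Start at a large real $\zeta=R$ and circle exactly one branch point of one square root, avoiding the finitely many coincidences of these four values. For small $h$, this exchanges the corresponding two roots and fixes all others. The two square roots give two disjoint transpositions.

At $t=hR$, each transposition exchanges a root near $e_a$ with a root near $e_{a^i}$. These two groups of roots stay apart for $hR\le|t|\le t_0$, because $|e_a-e_{a^i}|=2|t|$ and every root lies within $2Nh$ of some $e_c$. Continue to $t_0$, avoiding the finitely many degenerate values of $t$, and then within $\Omega$ to a common base point. We conclude that $\mathsf G$ contains two disjoint transpositions, each joining an element of $\{\pm a\}$ to an element of $\{\pm a^i\}$.

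*Step 3: connectivity.* Form the graph whose edges are all transpositions in $\mathsf G$. By Step 2, each component meets every pair $\{\pm a\}$. If the graph is connected, the lemma follows. Otherwise there are exactly two components, $\mathcal C$ and $-\mathcal C$, and $\mathsf G$ permutes them.

In that case, the square of $\Sigma=\sum_{a\in\mathcal C}(E_a-E_{-a})$ is invariant under $\mathsf G$ and integral over $\mathbb C[J,h]$. It is therefore a polynomial, homogeneous of degree two. By Eq. (8),

$$\Sigma=2h\sum_{a\in\mathcal C}M_a-h^3\sum_{a\in\mathcal C}F_a+O(h^4).$$

Thus $\Sigma^2$ is a constant multiple of $h^2$, which forces $\sum_{a\in\mathcal C}F_a\equiv0$. For $a\in\mathcal C$, the double pole along $B_i(a)=0$ cancels if $a^i\in\mathcal C$, and has coefficient $2a_i$ if $-a^i\in\mathcal C$. So $\mathcal C$ is closed under all spin flips, a contradiction. ∎

The differences $E_a-E_b$ with $a\ne b$ are consequently distinct. An equality between two of them would be a nontrivial linear relation among at most four of the $d\ge8$ roots. Exchanging a root that occurs in it with one that does not would make those two roots equal. Since $\mathsf G$ permutes the differences transitively,

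$$P(\lambda)=\prod_{a\ne b}\big(\lambda+i(E_a-E_b)\big)$$

is irreducible in $\mathbb C[\lambda,J,h]$.

### C.2 The generator

**Lemma 4:** *The polynomial $\chi=\det(\lambda-\mathcal L)$ is irreducible in $\mathbb C[\lambda,J,h,\gamma]$.*

*Proof:* Suppose that $\chi$ factors nontrivially. It is homogeneous and monic in $\lambda$, so we can take both factors to have these properties. At $\gamma=0$ we have $\chi=\lambda^{d-1}P$. One factor, $\chi_1$, therefore reduces to $\lambda^l$ with $l\ge1$.

Fix real $J$ and $h$. The roots of $\chi_1$ tend to zero with $\gamma$. Since $-i[H,\cdot]$ is normal, each root lies within $\gamma\|\mathcal D\|$ of its spectrum, and so is $O(\gamma)$. The coefficient of $\lambda^{l-j}$ in $\chi_1$ is thus divisible by $\gamma^j$. By homogeneity it is a constant times $\gamma^j$. Hence there is a constant $\lambda_*$ such that $\lambda_*\gamma$ is an eigenvalue of $\mathcal L$ for all parameters. Taking $J=h=0$ shows that $\lambda_*$ is a nonzero rational number.

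We exclude this at $\gamma=1$ and $h=1/8$. For a single spin, the generator on the span of $\sigma^x,\sigma^y,\sigma^z$ is

$$\begin{pmatrix}-1/2&-1/4&0\\1/4&-1/2&-1/4\\0&1/4&-1\end{pmatrix}.\tag{9}$$

With $t=4\lambda+2$, its characteristic polynomial is proportional to $t^3+2t^2+2t+2$, which is irreducible over $\mathbb Q$ by Eisenstein's criterion. Its eigenvalues $\lambda_1,\lambda_2,\lambda_3$ are therefore not rational, and their sum is $-2$.

Next consider the generator on all operators of two spins with coupling $J$. Suppose that $\lambda$ is an eigenvalue for infinitely many $J$, and hence for all $J$. At $J=0$ the eigenvalues are $0$, $\lambda_j$, $2\lambda_j$ and $-2-\lambda_j$. Only $0$ is rational.

As $J\to\infty$, unit eigenvectors for $\lambda$ accumulate in the kernel of $[\sigma^x\otimes\sigma^x,\cdot]$, which is

$$\operatorname{span}\{\mathbb 1,\sigma^x\}^{\otimes2}\oplus\operatorname{span}\{\sigma^y,\sigma^z\}^{\otimes2}.$$

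Projecting the eigenvalue equation onto this kernel shows that $\lambda$ is an eigenvalue of the compressed $J=0$ generator. This compression preserves the two summands, and on each it is a sum of one-spin compressions. These have eigenvalues $0,-\frac12$ on the first span. By Eq. (9), they have the double eigenvalue $-\frac34$ on the second. So $\lambda$ is rational, and hence zero. Each nonzero number is therefore a two-spin eigenvalue for only finitely many $J$.

Finally, couple the $N$ spins in disjoint pairs, leaving one spin alone if $N$ is odd. The full spectrum consists of sums of one eigenvalue from each block. Start with $\mathcal S=\{0\}$ for even $N$, or $\mathcal S=\{0,\lambda_1,\lambda_2,\lambda_3\}$ for odd $N$. In both cases $\lambda_*\notin\mathcal S$.

Add the pairs one at a time. The finite set $\lambda_*-\mathcal S$ does not contain zero, so we can choose the new coupling to make the spectrum of the pair avoid it. Then $\lambda_*$ stays outside the enlarged spectrum $\mathcal S$. After the last pair, this is a contradiction. ∎

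**Lemma 5:** *For the CD model and almost every $(J,h,\gamma,\Delta t)$, the matrix $A$ of Lemma 1 has distinct eigenvalues $\mu_1,\ldots,\mu_n$, and $b$ has a nonzero component along each eigenvector. Moreover, $|\mu_j|<1$ and $\prod_j|\mu_j|=e^{-\Lambda}$.*

*Proof:* By Lemma 4 and Gauss's lemma, $\chi$ is irreducible over the field $\mathbb C(J,h,\gamma)$. Its roots are thus distinct, and every nonzero vector over this field is cyclic for $\mathcal L$.

The state $\rho_*=(\mathbb 1+\gamma\mathcal L^{-1}Z)/d$ has entries in this field. The vector $v=-i[X,\rho_*]$ is nonzero, as can be seen at $J=h=0$. The discriminant of $\chi$ and $\det(v,\mathcal Lv,\ldots,\mathcal L^{n-1}v)$ are therefore nonzero for almost every real $(J,h,\gamma)$.

For such parameters, $A=e^{\mathcal L\Delta t}$ has distinct eigenvalues for all but countably many $\Delta t$. They lie in the open unit disc by Eq. (3). It follows that $b=h\mathcal L^{-1}(A-1)v$ has no vanishing component when $h\ne0$. The determinant was computed in Sec. A.1. ∎

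## Appendix D: Proof of the universality thresholds

For Theorem 2(a), draw the letters independently and uniformly. Universality implies that $\rho_0$ determines $s_0$. Hence $\ln m=I(s_0;\rho_0)\le\Lambda$ by Theorem 1.

For parts (b) and (c), call $\varphi(z)=\sum_{j\ge0}c_jz^j$ *admissible* if its coefficients are integers with $|c_j|\le m-1$ and its constant term is nonzero. It suffices to show that

$$\varphi(A)b\ne0\quad\text{for every admissible }\varphi.\tag{10}$$

Indeed, compactness then bounds $\|\varphi(A)b\|$ away from zero. By Lemma 1, for small $\varepsilon$, histories in $\varepsilon\mathcal A_m$ with different last letters give states a fixed positive distance apart. By Eq. (7), this persists under small changes of the channels. Any two distinct histories thus have distinct states at the last time at which they differ. As in Ref. [4], the subsequent invertible steps keep those states distinct.

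### D.1 The CD model

If $\varphi(A)b=0$, then $\varphi$ vanishes at every $\mu_j$, by Lemma 5. Apply Jensen's formula on a circle of radius $R<1$, and bound the geometric mean of $|\varphi|$ by its quadratic mean. This gives

$$1\le|\varphi(0)|\le\prod_{j=1}^n\frac{|\mu_j|}R\cdot\frac{m-1}{\sqrt{1-R^2}}.$$

Omitting other zeros inside the circle, or including $\mu_j$ outside it, only increases the right side. Taking $R^2=n/(n+1)$ gives $1\le e^{-\Lambda}\sqrt e\,(m-1)2^N$. This contradicts the hypothesis of Theorem 2(b). ∎

### D.2 A pulsed reservoir

Let $M=p^2+p+1$. Singer's theorem [16] provides $p+1$ residues $a_l$ modulo $M$ whose differences cover all nonzero residues. Let $U$ be diagonal with entries $e^{2\pi ia_l/M}$, padded with ones to dimension $d$.

Let $V$ be a small traceless Hermitian matrix with no zero entry. Apply Lemma 2 to the full unitary group, with $G=0$ and

$$f(s,W)=1+s\operatorname{Tr}(VW^\dagger ZW).$$

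By Schur's lemma, the averaged dissipator at $s=0$ annihilates $\mathbb 1$ and is a scalar on traceless operators. Thus $\rho_*=\mathbb 1/d$ and $A=\lambda\,\mathrm{Ad}_U$, with $\lambda=e^{-\Lambda/n}$.

We have $\mathcal D[\mathbb 1]=-Z$. Again by Schur's lemma, $\int\operatorname{Tr}(VW^\dagger ZW)\,W^\dagger ZW\,dW$ is a positive multiple of $V$. Hence $b$ is a nonzero multiple of $UVU^\dagger$.

If $\varphi(A)b=0$, its matrix entries show that $\varphi(\lambda\zeta)=0$ for every $M$th root of unity $\zeta$. Averaging over $\zeta$ gives $\sum_{l\ge0}c_{lM}\lambda^{lM}=0$, and therefore

$$1\le(m-1)\frac{\lambda^M}{1-\lambda^M}.$$

This says that $\Lambda M/n\le\ln m$. Under the hypothesis of Theorem 2(c), condition (10) therefore holds. A sufficiently close lossy reservoir from Lemma 2 is then universal. ∎

## Appendix E: Capacity of the CD model

### E.1 Exact formula

By Lemmas 1 and 5, the covariance matrix of $(\rho_k-\rho_*)/\varepsilon$ converges to a nonsingular limit. The capacity thus converges to that of the linear system $\sum_ju_{k-j}A^jb$.

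Identify a readout $\sum_jw_ju_{k-j}$ of this system with the function $\sum_jw_jz^j$ in the Hardy space $\mathcal H^2$. Covariances are then proportional to inner products, and the target corresponds to $z^\tau$. By Lemma 5, the complex span of the readouts is the span of the functions $(1-\mu_jz)^{-1}$.

The set $\{\mu_j\}$ is closed under conjugation, so the orthogonal complement consists of the functions that vanish at all $\mu_j$. This complement has the orthonormal basis $\{z^l\mathcal B\}_{l\ge0}$, where

$$\mathcal B(z)=\prod_{j=1}^n\frac{z-\mu_j}{1-\bar\mu_jz}=\sum_{l\ge0}\beta_lz^l .$$

Projecting $z^\tau$ onto it gives

$$C_\tau=1-\sum_{l=0}^{\tau}|\beta_l|^2.\tag{11}$$

Since $|\beta_0|=\prod_j|\mu_j|=e^{-\Lambda}$, Theorem 3(b) follows. ∎

### E.2 Long delays

The one-qubit dissipator has norm $\sqrt2$ as a map on the Hilbert–Schmidt space, and $-i[H,\cdot]$ is anti-Hermitian. Hence

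$$e^{-\delta}\le|\mu_j|<1,\qquad\delta=\sqrt2Ng=2\sqrt2\Lambda/d^2 .$$

If $\tau\delta>1/2$, the correction in Theorem 3(c) exceeds $50\sqrt\Lambda$, and the claim is trivial. We may thus assume $\tau\ge1$ and $\tau\delta\le1/2$.

On the disc of radius $R=e^{-1/\tau}$,

$$\ln\frac{\mathcal B(z)}{\mathcal B(0)}=\sum_{l\ge1}\alpha_lz^l,\qquad\alpha_l=\sum_{j=1}^n\frac{\bar\mu_j^{\,l}-\mu_j^{-l}}l .$$

Each term of $\alpha_l$ has modulus at most $2\delta e^{l\delta}$. Since $|\mathcal B|\le1$,

$$|\mathcal B(z)|^2-|\mathcal B(0)|^2\le2\big|\ln|\mathcal B(z)/\mathcal B(0)|\big| .$$

Average this over $|z|=R$. Equation (11), Parseval's identity and the Cauchy–Schwarz inequality give

$$C_0-C_\tau\le e^2\sum_{l\ge1}|\beta_l|^2R^{2l}\le2e^2\Big(\frac12\sum_{l\ge1}|\alpha_l|^2R^{2l}\Big)^{1/2}.\tag{12}$$

By Fubini's theorem, for almost every $(J,h,g)$ this holds for almost every $\Delta t$. By Sec. C.1, we may also assume that the differences $E_a-E_b$, $a\ne b$, are distinct and nonzero.

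As $\Delta t\to\infty$ at fixed $g$, first-order perturbation theory shows that $d^2-d$ of the $\mu_j$ have the form

$$e^{-i(E_a-E_b)\Delta t}\big(c_{ab}+o(1)\big),$$

with constants $c_{ab}\ne0$. Their contributions to $\alpha_l$ have different frequencies, so they are asymptotically orthogonal in the average over $\Delta t\in[T,2T]$. Bound the other $d-1$ terms by the triangle inequality. The upper limit of the root mean square of $\alpha_l$ is then at most

$$2\delta e^{l\delta}\big(\sqrt{d^2-d}+d-1\big)\le4\delta d\,e^{l\delta}.$$

Finally, $\sum_{l\ge1}e^{2l\delta}R^{2l}\le\sum_{l\ge1}e^{-l/\tau}\le\tau$. The bound $|\alpha_l|\le2n\delta e^{l\delta}$ allows us to take the upper limit inside the sum. By concavity of the square root, the averaged right side of Eq. (12) has upper limit at most

$$2e^2\sqrt8\,\delta d\sqrt\tau=16e^2\Lambda\sqrt\tau/d .$$

Since $16e^2<120$, this proves Theorem 3(c). ∎

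## Appendix F: A reservoir for a finite number of shots

We build a delay line in the coherences between two subspaces. The input rotates the state slightly from the first subspace into the second, and the losses bring the population back.

### F.1 The averaged losses

Order the $\sigma^z$ basis states by their number of excitations, called their weight. For an integer $2\le w\le N/2$, set $q=\sum_{j<w}\binom Nj$. Let $\mathcal K_0$ be spanned by the first $q$ states and $\mathcal K_1$ by the next $q$ states. Both $\mathcal K_0$ and $\mathcal K=\mathcal K_0\oplus\mathcal K_1$ are invariant under the losses.

Let $P_0,P_1$ be the two projectors and $\nu_0\le\nu_1$ the mean weights. Put $Q=P_0-P_1$ and $\nu=(\nu_0+\nu_1)/2$. Let $\alpha q$ be the number of single-decay transitions from basis states of $\mathcal K_1$ into $\mathcal K_0$, so that $\alpha\le\nu_1$.

The binomial coefficients increase up to $w$, so $\nu_0\ge(w-1)/2\ge w/4$. Comparison with a geometric series gives $q\le\binom Nw\frac{w}{N-2w+1}$. The space $\mathcal K_1$ contains $\min\{q,\binom Nw\}$ states of weight $w$, each with $w$ decays into $\mathcal K_0$. Therefore

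$$\Gamma:=\min\{\alpha,\nu_0\}\ge\min\{w/4,\ N-2w\}.\tag{13}$$

Let $\bar{\mathcal D}$ be the Haar average of $\mathcal D$ over $U(\mathcal K_0)\times U(\mathcal K_1)$, acting as the identity on $\mathcal K^\perp$. Then $\bar{\mathcal D}P_0=0$ and $\bar{\mathcal D}Q=-\alpha Q$. By Schur's lemma, $\bar{\mathcal D}$ is a scalar on each off-diagonal block and on the traceless part of each diagonal block.

The $\sigma_i^-$ have zero diagonal, so the compression of $\mathcal D$ to block $(j,l)$ has trace $-q^2(\nu_j+\nu_l)/2$. The off-diagonal blocks thus decay at rate $\nu$. The traceless parts of the diagonal blocks decay at rates

$$\frac{q^2\nu_0}{q^2-1}\ge\nu_0\qquad\text{and}\qquad\frac{q^2\nu_1-\alpha}{q^2-1}\ge\nu_1 .$$

We use the inner product $\langle x,x'\rangle=\operatorname{Tr}(xx')/(2q)$ on Hermitian operators on $\mathcal K$. The above sectors are orthogonal, so $e^{g\bar{\mathcal D}}$ has norm at most $e^{-\Gamma g}$ on the traceless ones.

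### F.2 The delay line

Let $V$ be the Hermitian operator on $\mathcal K$ whose diagonal blocks vanish and whose upper block is the unitary $q\times q$ Fourier matrix. Let $U$ be diagonal, with phases $\pi(j+\frac12)/q^2$ on $\mathcal K_0$ and $-\pi l/q$ on $\mathcal K_1$, for $0\le j,l<q$. On $\mathcal K^\perp$, set $V=0$ and $U=\mathbb 1$. Define

$$Y_0=-iVQ,\qquad Y_j=U^jY_0U^{-j},\qquad M=2q^2.$$

Each $Y_j$ is Hermitian and squares to the identity on $\mathcal K$. All entries in the off-diagonal blocks of $Y_0$ have equal modulus. Under $\mathrm{Ad}_U$ they are multiplied by the $M$ solutions of $\zeta^M=-1$, each occurring once. Hence any $M$ consecutive $Y_j$ are orthonormal, and $Y_{j+M}=-Y_j$.

Choose

$$\eta=3\times10^{-4},\qquad g=\frac{\eta^{-2}}{\min\{\Gamma S,\ \nu q^2\}},\qquad\theta^2=\eta\Gamma g.\tag{14}$$

We assume $Ng\le1$, which is verified in Sec. F.4. In particular, $\theta^2\le\eta$. With $\varepsilon=1$ and $z=\sqrt{12}(s-\frac12)$, the reservoir is

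$$\Phi_s=\mathcal R_z\mathcal T,\qquad\mathcal T=\mathrm{Ad}_U\,e^{g\bar{\mathcal D}},\qquad\mathcal R_z=\mathrm{Ad}_{\exp(-i\theta zV/2)} .$$

It has the form required by Lemma 2. It preserves the states on $\mathcal K$, so $\rho_k$ is supported there.

The rotation satisfies

$$\mathcal R_zQ=Q\cos\theta z+Y_0\sin\theta z,\qquad\|\mathcal R_z-1\|\le\theta|z|,\qquad\mathbb E\mathcal R_z=1-\delta\,\Pi.$$

Here $\delta=1-\mathbb E\cos\theta z\le\theta^2/2$, and $\Pi$ is the orthogonal projection onto the operators that anticommute with $V$.

With $\lambda=e^{-\nu g}$, we also have $\langle Y_j,\mathcal Tx\rangle=\lambda\langle Y_{j-1},x\rangle$. Equation (14) gives $\lambda^M\le e^{-2/\eta^2}\le\eta$. Bessel's inequality, applied to successive groups of $M$ terms, then yields

$$\sum_{j\ge0}\lambda^j\langle Y_{\tau-j},x\rangle^2\le2\|x\|^2.\tag{15}$$

### F.3 The readout error

Write $\rho_k=P_0/q+x_k/(2q)$ and $v_k=\mathcal Tx_{k-1}$. Then $x_k=\mathcal R_{z_k}(Q+v_k)-Q$, and $v_k$ is independent of $z_k$. Since $\mathcal R_z$ is an isometry,

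$$\mathbb E\|x_k\|^2=\mathbb E\|v_k\|^2+2\delta\,\mathbb E\langle Q,v_k\rangle+2\delta .$$

Moreover, $\langle Q,v_k\rangle=\operatorname{Tr}(Q\,\mathcal T\rho_{k-1})-1\le0$. Stationarity gives $\mathbb E\|v_k\|^2\le e^{-2\Gamma g}(\mathbb E\|v_k\|^2+\theta^2)$, and so

$$\mathbb E\|v_k\|^2\le\frac{\theta^2}{2\Gamma g}\le\eta .$$

Now decompose

$$x_k=\mathcal Tx_{k-1}+\theta z_kY_0+(\cos\theta z_k-1)Q+\xi_k-\delta\,\Pi v_k,$$

where

$$\xi_k=(\mathcal R_{z_k}-\mathbb E\mathcal R_z)v_k+(\sin\theta z_k-\theta z_k)Y_0 .$$

The $\xi_k$ are stationary martingale differences, with $\mathbb E\|\xi_k\|^2\le2\theta^2\eta+\theta^6\le3\theta^2\eta$. Since $Q$ is orthogonal to every $Y_j$, iteration gives

$$\operatorname{Tr}(Y_\tau\rho_k)=\sum_{j\ge0}\lambda^j\big\langle Y_{\tau-j},\ \theta z_{k-j}Y_0+\xi_{k-j}-\delta\,\Pi v_{k-j}\big\rangle .$$

Let $\tau\le1/(Ng)$. Then $\tau<M$ and $\lambda^\tau\ge1/e$. Let $y$ be the mean of $S$ measurements of $Y_\tau$. It equals the signal $\theta\lambda^\tau z_{k-\tau}$ plus four errors.

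1. The inputs at delays $\tau+M,\tau+2M,\ldots$ contribute a second moment at most $\theta^2\lambda^{2M}/(1-\lambda^{2M})\le\theta^2\eta$.
2. The terms containing $\xi$ are uncorrelated. By stationarity and Eq. (15), their sum has second moment at most $6\theta^2\eta$.
3. By the Cauchy–Schwarz inequality, stationarity and Eq. (15), the terms containing $\Pi v$ contribute at most
$$\frac{2\eta\delta^2}{1-\lambda}\le\frac{\theta^4\eta}{\nu g}\le\theta^2\eta.$$
Here we used $1-\lambda\ge\nu g/2$ and $\Gamma\le\nu$.
4. The shot noise has second moment at most $1/S\le\theta^2\eta$, by Eq. (14).

The total root mean square error is at most $(3+\sqrt6)\theta\sqrt\eta<6\theta\sqrt\eta$. Dividing by the signal amplitude gives

$$1-C\le36e^2\eta<0.08 .$$

By Lemma 2 and Eq. (7), a sufficiently close lossy reservoir has $C\ge0.9$ at all these delays.

### F.4 Choice of the subspaces

For $1\le\ell\le N/4$, take $w=\lfloor(N-\sqrt{N\ell})/2\rfloor$. For large $N$, Eq. (13) gives $\Gamma\ge c_1\sqrt{N\ell}$, and also $\nu\ge c_1N$, with an absolute constant $c_1>0$. Stirling's formula, applied to the $\lfloor\sqrt N\rfloor$ largest terms in $q$, gives $q\ge2^Ne^{-c_2\ell}$ with an absolute constant $c_2\ge3$.

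Choose

$$\ell=\max\Big\{1,\ \frac{\ln(4^N/S)}{2c_2}\Big\},$$

which is at most $N/4$ for large $N$. If $\ell>1$, then $q^2\ge S$, so the minimum in Eq. (14) is $\Gamma S$. If $\ell=1$, then $\nu q^2\ge c_1e^{-2c_2}N4^N$. In both cases $\ell$ is at least a constant times $\ln(e+4^N/S)$. Equation (14) therefore implies Eq. (4).

It remains to check that $Ng\le1$. The denominator in Eq. (4) is at least a constant times $NS$ when $S\le2^N$, and at least $2^N$ otherwise. So $Ng\le1$ once $N$ and $S$ exceed an absolute constant. This completes the proof of Theorem 4. ∎
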